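# ISLANDS IN THE LATTICE: WHEN THE OPTIMAL COLD-START DESIGN IS DISCONNECTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical ANOVA surrogate over a metadata lattice learns about unvisited bins through the categories they share with visited ones. We ask whether the most informative design ties the lattice together in this way, and find that it need not. On lattices of depth three or more, with a few experiments per category, we determine the exact Bayesian D-optimal designs for infinite families of budgets. They are disjoint unions of small islands with no category in common. When the number of experiments per category is below the depth, the islands are resolvable Steiner systems whenever these tile the lattice, whatever the prior weight. On deep lattices the same holds for orthogonal arrays, up to a replication exponential in the depth, and we determine the exponential rate at which this ends. The comparison class is all designs, with every interaction tier included. At depth two the phenomenon cannot occur. At the Steiner budgets, greedy D-optimal acquisition misses the optimum by an amount linear in the budget.

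## 1 INTRODUCTION

When every sample is an experiment, the budget is often far smaller than the number of conditions that could be run. Zero-pool active learning (Anonymous, 2027) addresses this by fitting a hierarchical model over the lattice of conditions, so that each bin borrows strength from the others. At cold start its acquisition rule, ZALMBIES, is greedy D-optimal design for that model. The same work proves that uniform allocation is the optimal approximate design, but uniform allocation cannot be run until the budget covers every bin.

Below that budget, three properties are naturally expected of a good design: (1) it uses all categories equally often; (2) it avoids repeating a pair of categories; and (3) it is connected, so that any two categories are linked by a chain of experiments. Property (3) appears to be the safest, since without it only the global mean carries information from one part of the design to another. In the families we solve, the optimum has properties (1) and (2) and violates (3), with a number of components proportional to the budget.

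We make four contributions. **(i)** We find all D-optimal designs, with a stability bound, at budgets where resolvable Steiner systems tile the lattice (Theorem 3). **(ii)** We prove that tilings by orthogonal arrays are optimal at much larger budgets, and locate where this fails to within a factor polynomial in the depth (Theorem 5). **(iii)** We show that depth three is the exact threshold for the phenomenon at the default prior (Theorem 7). **(iv)** We show that the greedy rule never builds a Steiner island with more than one run, and that islands can lend unboundedly more strength than a random balanced design (Propositions 8 and 9).

## 2 RELATED WORK

Bayesian Factorial Design — Bayesian designs for two- and three-level factors were studied by Toman (1994) and Mitchell et al. (1995). Jones et al. (2008) construct Bayesian D-optimal supersaturated designs numerically. The general links between such criteria and combinatorial ones are limiting or approximate. Maximin designs are D-optimal as correlations vanish (Johnson et al., 1990), and minimum aberration serves as a surrogate for a Bayesian criterion (Chang, 2022). At finite correlation, Ahadi & Paynabar (2026) certify G-optimal categorical designs by computation on spaces of up to 81 points.

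At a given budget, all designs with properties (1) and (2) have the same distance distribution. They are therefore tied under maximin distance and minimum aberration (Xu, 2003). Our results break this tie exactly, at finite correlation and on lattices of unbounded size.

Connectedness and Extremal Determinants — With fixed effects, connectedness is needed for estimability and is assumed from the outset (Bailey & Cameron, 2009). The closest precedents for our first bound are the spectral arguments of Cheng (1981), Cheng & Bailey (1991) and Petingi & Rodriguez (2002), in which unions of cliques or strongly regular graphs are extremal. Its row-by-row form follows the permanent inequality of Brègman (1973). Block-diagonal maximizers also arise for determinants of sparse square 0/1 matrices, as a conjecture in Bruhn & Rautenbach (2017) and Scheinerman (2019) and as a theorem in Araujo et al. (2020).

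Spectra of Multipartite Graphs — In an orthogonal array of large order most pairs of runs share no category, so clique bounds are not tight. For this case we combine the eigenvector-splitting argument behind the chromatic bound of Hoffman (1970) with majorization. The result is a log-determinant analogue of an inequality of Ando & Lin (2015). Our non-optimality proofs use two-fold lifts, as in Bilu & Linial (2006).

## 3 METHODOLOGY

We first rewrite the D-criterion in terms of the experiments, then define the designs that optimize it. Formal statements and proofs are in App. A.

### 3.1 PROBLEM SETTING

The lattice has $D\ge2$ dimensions with $m$ categories each. A *design* is a list of $N$ bins, called *runs*, with repeats allowed. Following Anonymous (2027), $\mathbf X$ is its one-hot ANOVA encoding. The diagonal prior precision $\mathbf\Lambda$ equals $\epsilon>0$ on the global mean and $\gamma^{t-1}$ on tier $t\ge1$, where $\gamma>1$. We write $\gamma=\infty$ for the main-effects model.

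A design is *optimal* if it maximizes $\det\mathbf A$ among all designs of its size, where $\mathbf A=\mathbf X^T\mathbf X+\mathbf\Lambda$. The effective sample size of bin $k$ is $\alpha_k=(\mathbf x_k^T\mathbf A^{-1}\mathbf x_k)^{-1}$. The *cold-start rule* repeatedly acquires a bin of least $\alpha_k$.

Let $\mathbf Z$ hold the $Dm$ main-effect columns, and let $\mathbf G=\mathbf Z\mathbf Z^T$, so that $G_{ij}$ counts the categories shared by runs $i$ and $j$. Put

$$\kappa(a)=\sum_{t\ge1}\binom at\gamma^{1-t},\qquad \nu=1+\kappa(D)-D,\qquad c=\nu+D-1. \tag{1}$$

Here $\nu\ge1$ is the variance of an observation due to noise and interactions. At the default $\gamma=3$ it equals $3(4/3)^D-D-2$. Apart from the global mean, the observations have covariance

$$\mathbf K=\mathbf I+[\kappa(G_{ij})]=\nu\mathbf I+\mathbf G+\mathbf H, \tag{2}$$

where $\mathbf H$ is entrywise non-negative and supported on the pairs $i\ne j$ with $G_{ij}\ge2$. With $\mathbf J$ the all-ones matrix, the determinant lemma gives

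$$\frac{\det\mathbf A}{\det\mathbf\Lambda}=\det(\mathbf K+\mathbf J/\epsilon)=(1+W/\epsilon)\det\mathbf K,\qquad W=\mathbf 1^T\mathbf K^{-1}\mathbf 1. \tag{3}$$

### 3.2 ISLANDS AND TILINGS

Let $n_u$ be the number of runs in category $u$. A design is *balanced* if all $n_u$ are equal, and *linear* if no two runs share two categories. These are properties (1) and (2). Two runs are *neighbors* if they share a category, and an *island* is a connected component of this relation.

A *Steiner island of order $n$* has $n$ runs in each of its categories, and any two of its runs share exactly one category. It has

$$v_n=D(n-1)+1$$

runs and $v_n/n$ categories per dimension. Order one is an isolated run. For $n\ge2$, reading runs as points and categories as blocks gives a resolvable Steiner system $S(2,n,v_n)$.

An *array island of order $r$* has $r^2$ runs on $r$ categories per dimension, and any two of its categories from different dimensions occur together exactly once. This is an orthogonal array of strength two and index one. It exists for every prime power $r\ge D-1$.

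A *tiling* by islands of a given kind is a design that consists of such islands and leaves no category empty.

## 4 RESULTS

Let $N=rm$. If Steiner islands of order $r$ tile the lattice, then the optimal designs are exactly those tilings, for every $\gamma$ and $\epsilon$ (Theorem 3). Table 1 gives examples. For large $m$ the theorem also covers intermediate budgets. At depth three with $m\le N\le2m$ and $N-m$ even, the optimum consists of $(N-m)/2$ half fractions of a $2^3$ factorial and $2m-N$ isolated runs.

Table 1: Exactly optimal designs on lattices within the sizes recommended by Anonymous (2027, App. E). In each row, every connected design is strictly worse.

| $D$ | $m$ | $N$ | Islands | Each island |
|---|---|---|---|---|
| 3 | 10 | 20 | 5 | half fraction of $2^3$ |
| 4 | 9 | 27 | 3 | affine plane of order 3 |
| 5 | 9 | 18 | 3 | one-factorization of $K_6$ |
| 6 | 10 | 50 | 2 | affine plane of order 5 |
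| 7 | 10 | 30 | 2 | Kirkman triple system on 15 points |

At larger $r$, array islands take over (Theorem 5). For $D\ge3$, their tilings are the only optimal designs when $r\le\nu/D^3$. Among balanced linear designs they remain optimal up to $r=(1-2/D)\nu$. A tiling with more than one island is no longer optimal once $r>1+(D-2)(\nu+1)$. For fixed finite $\gamma$, the change therefore occurs at

$$r=(1+1/\gamma)^{D+O(\log D)}.$$

For $\gamma\le3$, the two families together reach every depth $D\ge3$. At depth two, by contrast, the largest island of an optimal design with $N\ge2m$ grows without bound (Theorem 7).

The cold-start rule spends its first $m$ runs on pairwise disjoint bins, which excludes every Steiner island of order two or more. At the Steiner budgets with $r\ge2$, its deficit in $\log\det\mathbf A$ is linear in $N$ under every tie-break (Proposition 8).

Disconnection can also increase borrowing. In the main-effects model with $r=D-1$, the harmonic mean of $\alpha_k$ over the lattice is at least $1/2$ for the optimal design. For a random balanced design on a broad lattice it is at most $(D-1)^{-1/2}+o(1)$ (Proposition 9).

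## 5 DISCUSSION

A heuristic explains why depth matters. For a balanced linear design, expanding around the diagonal of $\mathbf K$ gives

$$\log\det\mathbf K=N\log(c+1)-\frac{\#\text{neighboring pairs}}{(c+1)^2}+\frac{2\,\#\text{triangles}}{(c+1)^3}-\cdots.$$

The budget fixes the number of neighbors of each run. A run is less predictable from those neighbors when they are redundant with one another, so triangles are rewarded. At depth two every triangle lies inside one category, and their number is fixed. From depth three on, a triangle can use three different dimensions, and small closed islands contain the most. The proofs do not use this expansion, which need not converge.

The results have limits. They assume equal cardinalities and the existence of a tiling. Among all designs, the range $\nu/D^3<r\le1+(D-2)(\nu+1)$ is open except where Theorem 3 applies, and we do not identify the optimum above it. The constant in the greedy deficit is not optimized. Everything concerns the linear surrogate, and we make no claim about the accuracy of the primary model.

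## 6 CONCLUSIONS

With three or more crossed dimensions and a hierarchical prior, the most informative use of a small budget can be many small experiments on disjoint sets of categories. Distance and aberration criteria cannot detect this, and at the Steiner budgets greedy acquisition rules it out within its first $m$ steps.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No result relies on computation. Beyond standard matrix analysis (Bhatia, 1997), the proofs use only the existence results stated in Section 3.2 and App. A.4.

## A EXACT OPTIMALITY OF DISCONNECTED DESIGNS

The argument has five parts: (i) the global mean is separated from the rest of the criterion; (ii) a bound indexed by runs settles the Steiner case; (iii) a bound indexed by categories settles the array case; (iv) a switching argument treats depth two; and (v) the consequences for acquisition and borrowing follow. Throughout, $q=D-1$, and $u\in i$ means that run $i$ lies in category $u$.

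### A.1 WHAT THE GLOBAL MEAN CONTRIBUTES

**Proposition 1 (Bound on the intercept factor).** *Every design has $W\le(D/m+\nu/N)^{-1}$, with equality for balanced linear designs.*

*Proof.* For a set $S$ of dimensions, let $\mathbf G_S$ indicate the pairs of runs that agree on $S$, so that $\mathbf K=\mathbf I+\sum_{S\ne\varnothing}\gamma^{1-|S|}\mathbf G_S$. If $S$ splits the runs into $p$ classes, Cauchy–Schwarz gives $\mathbf G_S\succeq\mathbf J/p$. We have $p\le m$ when $|S|=1$ and $p\le N$ always, and also $\mathbf I\succeq\mathbf J/N$. Hence $\mathbf K\succeq(D/m+\nu/N)\mathbf J$, and evaluating both sides at $\mathbf K^{-1}\mathbf 1$ gives the bound. A balanced linear design has $\mathbf K\mathbf 1=(\nu+DN/m)\mathbf 1$, which gives equality. □

By (3), whenever a balanced linear design maximizes $\det\mathbf K$, it is optimal, and every optimal design also maximizes $\det\mathbf K$.

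### A.2 STEINER ISLANDS

Write $\mathbf K=c\mathbf I+\mathbf V$. The matrix $\mathbf V$ has unit diagonal, and each of its entries is either zero or at least one. Let $\mathbf V_i$ be its $i$th column and $w_i$ the sum of that column. Define

$$\varphi(w)=\frac{\log(1+w/c)}{w}=\int_0^\infty\frac{dz}{(c+z)(c+z+w)},$$

which is decreasing and strictly convex.

**Proposition 2 (Row-sum bound).** *For $z\ge0$ put $y=c+z$, $\rho_i=y+w_i$, and*

$$\Delta(z)=\sum_{i,j}\frac{V_{ij}^2-V_{ij}}{\rho_j}+\sum_{i<j}V_{ij}\left\|\frac{\mathbf V_i}{\rho_i}-\frac{\mathbf V_j}{\rho_j}\right\|^2\ \ge0.$$

*Then*

$$\operatorname{tr}(\mathbf K+z\mathbf I)^{-1}\ge\frac1y\sum_i\Big(1-\frac1{\rho_i}\Big)+\frac{\Delta(z)}{y^2}, \tag{4}$$

$$\log\det\mathbf K\le N\log c+\sum_i\varphi(w_i)-\int_0^\infty\frac{\Delta(z)}{y^2}\,dz. \tag{5}$$

*Proof.* Put $\mathbf K_z=y\mathbf I+\mathbf V=\mathbf R-\mathbf L$, where $\mathbf R=\operatorname{diag}(\rho_i)$ and $\mathbf L=\sum_{i<j}V_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$. We use two resolvent identities:

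$$y^2\mathbf K_z^{-1}=y\mathbf I-\mathbf V+\mathbf V\mathbf K_z^{-1}\mathbf V,$$

$$\mathbf K_z^{-1}=\mathbf R^{-1}+\mathbf R^{-1}\mathbf L\mathbf R^{-1}+\mathbf R^{-1}\mathbf L\mathbf K_z^{-1}\mathbf L\mathbf R^{-1}.$$

The last term of the second is positive semidefinite. Drop it, substitute into the first, and take traces:

$$y^2\operatorname{tr}\mathbf K_z^{-1}\ge Ny-N+\sum_j\frac{w_j}{\rho_j}+\Delta(z).$$

Since $w_j/\rho_j=1-y/\rho_j$, this is (4). Finally, $\int_0^\infty(N/y-\operatorname{tr}\mathbf K_z^{-1})\,dz=\log\det\mathbf K-N\log c$, which gives (5). □

To pass from runs to categories, set

$$F(n)=n\varphi(v_n)=\int_0^\infty\frac{n\,dz}{(c+z)(\nu+z+Dn)}.$$

This is strictly concave on $n\ge0$. For an integer $r\ge1$, let $\ell$ be the affine function that agrees with $F$ at $r$ and $r+1$. Then $\ell>F$ at every other non-negative integer.

**Theorem 3 (Optimality and stability of Steiner tilings).** *Let $rm\le N\le(r+1)m$, and let $N_{\rm out}$ count the runs outside Steiner islands of order $r$ or $r+1$.*

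(i) *There is $\eta=\eta(D,r,\gamma)>0$ such that every design satisfies*

$$\log\det\mathbf K\le N\log c+m\,\ell(N/m)-\eta N_{\rm out}. \tag{6}$$

*The value $N\log c+m\,\ell(N/m)$ is attained exactly by the tilings by such islands.*

(ii) *If $N=rm$ and a tiling by Steiner islands of order $r$ exists, the optimal designs are exactly these tilings.*

(iii) *If $N>(\nu+D(r+1))/\eta$ and an $N$-run tiling by Steiner islands of orders $r$ and $r+1$ exists, the optimal designs are exactly these tilings.*

*Proof. (i)* Since $\kappa(a)\ge a$, we have $w_i\ge1+\sum_{u\in i}(n_u-1)=\frac1D\sum_{u\in i}v_{n_u}$. Hence each of

$$T_1=\frac1D\sum_u(\ell-F)(n_u),\qquad T_2=\sum_i\Big[\frac1D\sum_{u\in i}\varphi(v_{n_u})-\varphi(w_i)\Big],\qquad T_3=\int_0^\infty\frac{\Delta}{y^2}\,dz$$

is a sum of non-negative terms. As $\sum_un_u=DN$, inequality (5) reads

$$\log\det\mathbf K\le N\log c+m\,\ell(N/m)-T,\qquad T=T_1+T_2+T_3.$$

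We show $N_{\rm out}=O(T)$, with constants depending only on $D,r,\gamma$. Call a run *irregular* in any of the following cases.

- It lies in a category with $n_u\notin\{r,r+1\}$. The convex function $\ell-F$ vanishes at $r$ and $r+1$ and is positive at the other integers, so it is at least a constant times $n$ there. There are thus $O(T_1)$ such runs. Every other run has at most $Dr$ neighbors, and so has bounded $w_i$.
- The first case does not apply, and its categories include both occupancies. By strict convexity of $\varphi$, it contributes at least a constant to $T_2$.
- The first case does not apply, and it shares two categories with another run. Its column of $\mathbf V$ has an entry at least $2$, so it contributes at least a constant to $T_3$.

So $O(T)$ runs are irregular. Each has at most $Dr$ regular neighbors, because the shared category holds at most $r+1$ runs.

Now let $i$ be a regular run all of whose neighbors are regular. If $\mathbf V_j=\mathbf V_i$ for every neighbor $j$, then $i$ and its neighbors form a Steiner island of order $r$ or $r+1$. Otherwise, for some neighbor $j$, the columns $\mathbf V_i$ and $\mathbf V_j$ are distinct 0/1 vectors. That pair contributes at least $(y+Dr+1)^{-2}$ to $\Delta(z)$, and it is charged by at most two runs. This proves (6).

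Attaining the stated value forces $T=0$. Then $N_{\rm out}=0$ and, since $\ell(0)>F(0)$, no category is empty. Conversely, a Steiner island of order $n$ has covariance $c\mathbf I+\mathbf J$, with log-determinant $v_n(\log c+\varphi(v_n))$. Summing over a tiling gives the stated value.

*(ii)* When $N=rm$, the tilings in (i) contain only islands of order $r$. They are balanced and linear, so Proposition 1 applies.

*(iii)* A Steiner island contributes $\frac1D\sum_un_u/(\nu+Dn_u)$ to $W$, summed over its categories. The remaining runs contribute at most $N_{\rm out}$, because $\mathbf K\succeq\mathbf I$. The function $n/(\nu+Dn)$ is concave and the $n_u$ are integers, so $W\le W^*+N_{\rm out}$, where $W^*\ge N/(\nu+D(r+1))$ is the value for a tiling.

Relative to a tiling, the logarithm of the intercept factor in (3) therefore gains at most $N_{\rm out}/W^*$. If $N_{\rm out}>0$, this is less than the loss $\eta N_{\rm out}$. If $N_{\rm out}=0$, there is no gain and (i) applies. □

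### A.3 ARRAY ISLANDS

Let $D\ge3$ and $r\ge2$, and put $\tau=\nu+r$ and $s=r/\tau$. For $0\le y<1$ define

$$g(y)=\log(1+qy)+q\log(1-y),\qquad h(y)=\frac{g(y)}{y^2}=-\int_0^1x\Big[\frac{q^2}{1+xqy}+\frac q{1-xy}\Big]dx.$$

Differentiating under the integral shows that $h'\le q^3/3$ everywhere, and that $h$ is strictly increasing on $[0,(q-1)/(2q)]$. This interval contains $s$ exactly when $r\le(1-2/D)\nu$. In that case

$$\theta:=-\frac{h(s)}{qD}\quad\text{satisfies}\quad\frac1{2(1+qs)}\le\theta\le\frac12. \tag{7}$$

**Proposition 4 (Multipartite determinant bound).** *Let $r\le(1-2/D)\nu$. Let $\mathbf E$ be a symmetric $D\times D$ block matrix with zero diagonal blocks and $\mathbf I+\mathbf E\succ\mathbf 0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues. Then*

$$\log\det(\mathbf I+\mathbf E)\le-\theta\operatorname{tr}\mathbf E^2+\sum_i(\lambda_i/q)^2\big[h(\lambda_i/q)-h(s)\big]. \tag{8}$$

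*Proof.* Let $1>\omega_1\ge\omega_2\ge\cdots$ be the magnitudes of the negative eigenvalues, padded with zeros. Split each of the top $j$ eigenvectors into its $D$ block components, and let $\mathcal W$ be the span of all these components. Then $\dim\mathcal W\le Dj$. Since $\mathcal W$ has an orthonormal basis of vectors each supported in one block, the compression of $\mathbf E$ to $\mathcal W$ has trace zero.

The orthogonal complement of the $j$ eigenvectors within $\mathcal W$ has dimension at most $qj$. Ky Fan's principle therefore gives

$$\lambda_1+\dots+\lambda_j\le\omega_1+\dots+\omega_{qj}.$$

Consider the sequence listing each $\lambda_i/q$ exactly $q$ times. Its partial sums are linear between multiples of $q$, while those of $\omega$ are concave. It is thus weakly majorized by $\omega$, and in particular $\lambda_1/q<1$.

Put $f(x)=\log(1+x)-x+\theta x^2$. Since $\theta\le1/2$, the function $-f(-y)$ has a power series with non-negative coefficients and no constant term. It is convex and increasing on $[0,1)$, so weak majorization gives $\sum_if(-\omega_i)\le q\sum_if(-\lambda_i/q)$. Using $\operatorname{tr}\mathbf E=0$,

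$$\log\det(\mathbf I+\mathbf E)+\theta\operatorname{tr}\mathbf E^2\le\sum_i\big[f(\lambda_i)+qf(-\lambda_i/q)\big].$$

Finally, $f(qy)+qf(-y)=g(y)+\theta qDy^2=y^2[h(y)-h(s)]$. □

For distinct categories, let $n_{uu'}$ count the runs lying in both, and put $n_{uu}=0$. Then $\sum_{u'}n_{uu'}=qn_u$. Setting $E_{uu'}=n_{uu'}/\sqrt{(\nu+n_u)(\nu+n_{u'})}$ gives a matrix of the kind required by Proposition 4, and

$$\det(\nu\mathbf I+\mathbf G)=\nu^N\prod_u(1+n_u/\nu)\,\det(\mathbf I+\mathbf E). \tag{9}$$

**Theorem 5 (Optimality of array tilings and its breakdown).** *Let $D\ge3$, $r\ge2$ and $N=rm$, and suppose array islands of order $r$ tile the lattice.*

(i) *If $r\le(1-2/D)\nu$, these tilings are exactly the maximizers of $\det\mathbf A$ among balanced linear designs.*

(ii) *If $r\le\nu/D^3$, they are exactly the optimal designs.*

(iii) *If $r>1+(D-2)(\nu+1)$ and $m\ge2r$, some balanced linear design is strictly better.*

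*Proof. (i)* For a balanced linear design, $\mathbf H=\mathbf 0$ and $W$ is fixed, so only $\det(\mathbf I+\mathbf E)$ varies. The matrix $\tau\mathbf E$ is the adjacency matrix of a $qr$-regular graph. Hence $\lambda_i\le qs$ and $\operatorname{tr}\mathbf E^2=Dmqr/\tau^2$, and (8) gives

$$\log\det(\mathbf I+\mathbf E)\le(m/r)\,g(s).$$

On an array island, the nonzero eigenvalues of $\mathbf E$ are $qs$ once and $-s$ with multiplicity $q$. A tiling therefore attains the bound.

Conversely, equality forces every positive eigenvalue to be $qs$, which is simple on each island by Perron–Frobenius. Consider an island with $m'$ categories per dimension. The indicators of its dimensions span an invariant subspace with eigenvalues $qs,-s,\dots,-s$. Its remaining eigenvalues are non-positive and sum to zero, so they vanish. Computing $\operatorname{tr}\mathbf E^2$ on the island gives $Dm'qr/\tau^2=qDs^2$. Thus $m'=r$, and the island is an array.

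*(ii)* For a design of any size $N$ with $C$ occupied categories, define

$$\Psi=\log\det\mathbf K-\mu N-\zeta C,\qquad\mu=\log\nu+\frac D\tau-\frac{\theta qD}{\tau^2},\qquad\zeta=\log\frac\tau\nu-s>0.$$

By (9), an array island has $\Psi=0$. We prove by induction on $N$ that $\Psi\le0$, with equality only if the design is linear and every occupied category holds $r$ runs. Since $C\le Dm$, part (i) and Proposition 1 then give the claim.

The empty design has $\Psi=0$. Suppose some run has conditional variance $1/(\mathbf K^{-1})_{ii}<e^\mu$ given the others. Deleting it strictly increases $\Psi$, so $\Psi<0$ by induction. We may therefore assume that there is no such run.

*Occupancies are bounded.* Using $\theta\le1/2$, $\nu\ge D^2$ and $\log(1+x)\le x-x^2/2+x^3/3$,

$$\mu-\log\nu\ge\frac D\nu-\frac{Dr}{\nu^2}-\frac{D^2-D}{2\nu^2}\ge\log\Big(1+\frac D\nu\Big)-\frac{Dr}{\nu^2}.$$

Hence $e^\mu\ge(c+1)(1-Dr/\nu^2)$. Suppose $n=2Dr+1$ runs share a category. Apply (4) at $z=0$ to those runs alone, for which $\rho_i\ge c+n$. One of them has conditional variance at most

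$$\frac{c(c+n)}{c+n-1}=(c+1)\Big(1-\frac{2Dr}{(c+1)(c+2Dr)}\Big).$$

This is less than $e^\mu$, because $c+2Dr\le4\nu/3$. Conditioning on the remaining runs only lowers it, a contradiction. So $n_u\le2Dr$ for all $u$.

*The higher tiers cannot help.* The row sums of $\mathbf G$ are now at most $2D^2r\le2\nu/D$. Put $\mathbf K_0=\nu\mathbf I+\mathbf G$ and $\mathbf P=\mathbf G\mathbf K_0^{-1}\mathbf G$. Then $\mathbf 0\preceq\mathbf P\preceq(2/D)\mathbf G$, so $|P_{ij}|\le2$. Since $\nu^2\mathbf K_0^{-1}=\nu\mathbf I-\mathbf G+\mathbf P$, the matrix $\mathbf K_0^{-1}$ is non-positive on the support of $\mathbf H$. Concavity of $\log\det$ gives

$$\log\det\mathbf K\le\log\det\mathbf K_0+\operatorname{tr}(\mathbf K_0^{-1}\mathbf H)\le\log\det\mathbf K_0. \tag{10}$$

*Large eigenvalues require overfull categories.* From here on, sums run over occupied categories. Put $\delta_u=n_u-r$ and $\delta_u^+=\max(\delta_u,0)$. In the sum in (8), a term with $\lambda_i\le qs$ is non-positive. Any other term is at most $\lambda_i^2(\lambda_i-qs)/3$, by the bound on $h'$.

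The matrix $[n_{uu'}]$ is dominated by the diagonal matrix of its row sums, so

$$\mathbf E-qs\mathbf I\preceq q\operatorname{diag}\Big(\frac{n_u}{\nu+n_u}-s\Big)\preceq\frac q\tau\operatorname{diag}(\delta_u^+).$$

Let $\mathbf Q$ project onto the eigenspaces of $\mathbf E$ above $qs$. Since $\mathbf 0\preceq\mathbf E^2\mathbf Q\preceq\mathbf E^2$,

$$\sum_{\lambda_i>qs}\lambda_i^2(\lambda_i-qs)=\operatorname{tr}\big[\mathbf E^2\mathbf Q(\mathbf E-qs\mathbf I)\big]\le\frac q\tau\sum_u\delta_u^+(\mathbf E^2)_{uu}.$$

Consequently

$$\log\det(\mathbf I+\mathbf E)\le-\sum_u\Big(\theta-\frac{q\delta_u^+}{3\tau}\Big)(\mathbf E^2)_{uu}. \tag{11}$$

Each bracket is positive, since $\theta\ge9/20$ by (7) and $q\delta_u^+/(3\tau)\le2/9$.

*Imbalance costs more than it gains.* We have

$$(\mathbf E^2)_{uu}\ge e_u:=\sum_{u'}\frac{n_{uu'}}{(\nu+n_u)(\nu+n_{u'})},$$

with equality for all $u$ only if the design is linear. Clearly $e_u\le qn_u/\nu^2$. The tangent plane at $(\tau,\tau)$ to the convex function $1/(xy)$ gives $\sum_ue_u\ge q\tau^{-2}\sum_un_u(1-2\delta_u/\tau)$. Substituting into (11),

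$$\log\det(\mathbf I+\mathbf E)\le-\frac{\theta qDN}{\tau^2}+\frac{q(q+3)}{3\nu^3}\sum_un_u\delta_u^+\le-\frac{\theta qDN}{\tau^2}+\frac1{5\nu^2}\sum_u\delta_u^2. \tag{12}$$

The last step uses $\nu\ge D^3r$, $5q(q+3)\le2D^3$, and $n_u\delta_u^+\le(r+1)\delta_u^2\le\frac32r\delta_u^2$, which holds because $\delta_u$ is an integer.

Since $\nu+2Dr\le11\nu/9$, Taylor's theorem gives

$$\log(1+n_u/\nu)\le\log\frac\tau\nu+\frac{\delta_u}\tau-\frac{\delta_u^2}{3\nu^2}. \tag{13}$$

Combining (9), (10), (12) and (13) with $\sum_u\delta_u=DN-rC$ yields

$$\Psi\le-\frac2{15\nu^2}\sum_u\delta_u^2,$$

and the inequality is strict unless the design is linear. This completes the induction.

*(iii)* All tilings have the same determinant, so take one with two identical islands. Let $\mathbf Z_0$ be the main-effect matrix of either. Exchange the first-dimension categories of a run and of its copy. The design remains balanced and linear, so $W$ is unchanged.

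Taking sums and differences of corresponding rows and columns turns the new main-effect matrix into $\mathbf Z_0\oplus\mathbf Z_0'$. Here $\mathbf Z_0'$ is obtained from $\mathbf Z_0$ by negating one entry of that run's row $\mathbf z$, giving $\mathbf z'$. By the determinant lemma, the exchange is a strict improvement exactly when $\mathbf z'^T\boldsymbol\Sigma\mathbf z'>\mathbf z^T\boldsymbol\Sigma\mathbf z$, where $\boldsymbol\Sigma=(\nu\mathbf I+\mathbf Z_0^T\mathbf Z_0-\mathbf z\mathbf z^T)^{-1}$.

Now $\nu\mathbf I+\mathbf Z_0^T\mathbf Z_0=\tau\mathbf I+(\mathbf J_D-\mathbf I_D)\otimes\mathbf J_r$. The principal submatrix of its inverse on the support of $\mathbf z$ has eigenvalue $\sigma_1$ along $\mathbf z$ and $\sigma_2$ orthogonally to it, where

$$\sigma_1=\frac{r-1}{r\tau}+\frac1{r(\nu+Dr)}=\frac{\nu+v_r}{\tau(\nu+Dr)},\qquad\sigma_2=\frac{r-1}{r\tau}+\frac1{r\nu}=\frac{\nu+1}{\tau\nu}.$$

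By Sherman–Morrison, passing to $\boldsymbol\Sigma$ replaces $\sigma_1$ by $(\sigma_1^{-1}-D)^{-1}$ and leaves $\sigma_2$ unchanged. The vectors $\mathbf z$ and $\mathbf z'$ have the same support and norm and are not parallel. The exchange therefore improves the design exactly when

$$0<\sigma_1^{-1}-D-\sigma_2^{-1}=(r-1)\Big(\frac1{\nu+1}-\frac{q^2}{\nu+v_r}\Big).$$

This is equivalent to $r-1>(D-2)(\nu+1)$. □

**Remark 1 (Other priors).** Theorems 3(ii) and 5 do not use the geometric form of the tier weights. Normalize the main-effect variance to one, and allow any non-negative variances on the higher tiers and any positive noise variance. The proofs hold with $\nu$ equal to the total noise and interaction variance. This includes maximum-entropy design for the Gaussian process with correlation $p^{\text{Hamming distance}}$, for every $0<p<1$ and every positive nugget, since that kernel is proportional to $\gamma+\kappa(G_{ij})$ with $\gamma=p/(1-p)$.

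### A.4 WHAT THE DEPTH CONTROLS

At depth two, a design is a bipartite multigraph whose vertices are categories and whose edges are runs. A repeated bin counts as a cycle.

**Proposition 6 (Depth two).** *If $D=2$, no optimal design has two isomorphic islands that contain a cycle. Consequently, over optimal designs with $N\ge2m$, the size of the largest island tends to infinity with $m$.*

*Proof.* Given two such islands, take a run $i$ on a cycle and its copy $i'$.

First give run $i$ an independent copy of its interaction effect $\omega$. We claim this does not decrease $\det(\mathbf K+\mathbf J/\epsilon)$. Let $x$ be the sum of the global mean and the two main effects of $i$. Given the runs outside its bin, $x$ and $\omega$ are independent. The other runs in the bin observe $x+\omega$ with noise, which makes their covariance non-positive. So, given all runs but $i$, we have $\operatorname{Var}(x+\omega)\le\operatorname{Var}(x)+1/\gamma$, which proves the claim. Do the same for $i'$.

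Now exchange the first-dimension categories of $i$ and $i'$. They move to distinct, otherwise empty bins, so the resulting covariance is that of an actual design. Before and after the exchange, the covariance commutes with swapping the two islands. Its symmetric part, which includes the global mean and all other islands, is unchanged.

The antisymmetric part is the covariance of one island with no global mean. There, the main-effect term of $i$ changes from $a_u+a_{u'}$ to $-a_u+a_{u'}$. Condition on the other runs of the island, and negate the effects of the second dimension. The posterior precision of the main effects is then the identity plus a weighted graph Laplacian. The graph is connected because $i$ lies on a cycle, so the inverse of this matrix is entrywise positive. In the original signs, $\operatorname{Cov}(a_u,a_{u'})<0$. The exchange thus strictly increases the conditional variance of $i$, and with it the determinant. This contradicts optimality.

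For the second claim, suppose all islands have at most $B$ runs. By the first claim, the number of islands with a cycle is bounded in terms of $B$. Runs minus occupied categories equals $-1$ on an acyclic island and is at most $B$ on any other. Its total is non-negative when $N\ge2m$. So the number of acyclic islands is bounded too, and hence so is $m$. □

**Theorem 7 (Depth three is the threshold).** *Let $1<\gamma\le3$ and $D\ge2$. The following holds if and only if $D\ge3$: there are integers $r\ge2$ and $B$ such that, for infinitely many $m$, every optimal design with $N=rm$ has all its islands of size at most $B$.*

*Proof.* Proposition 6 excludes $D=2$. For $D\ge3$, a Steiner island of order $r\ge2$ exists in each of these cases.

- $D$ is odd and $r=2$, from a one-factorization of $K_{D+1}$.
- $D\equiv1\pmod3$ and $r=3$, since a resolvable $S(2,3,v)$ exists for every $v\equiv3\pmod6$ (Ray-Chaudhuri & Wilson, 1971).
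- $r=D-1$ is a prime power, from the affine plane of order $r$.
- $D=36$ and $r=5$, since a resolvable $S(2,5,145)$ exists (Abel et al., 2007).

In these cases Theorem 3(ii) applies to every multiple $m$ of $v_r/r$. They cover $3\le D\le55$, because $35$ is the only integer from $2$ to $54$ that is coprime to $6$ and not a prime power.

For $D\ge56$, choose a prime $r$ with $D\le r\le2D$. Then $\nu\ge3(4/3)^D-D-2\ge2D^4\ge D^3r$, so Theorem 5(ii) applies to every multiple $m$ of $r$. □

### A.5 GREEDY ACQUISITION AND BORROWED STRENGTH

**Proposition 8 (Linear deficit of the cold-start rule).** *Under the hypotheses of Theorem 3(ii) with $r\ge2$, the first $N$ runs of the cold-start rule fall short of the optimal $\log\det\mathbf A$ by at least $\eta N$, under every tie-break.*

*Proof.* Suppose the first $j<m$ runs are pairwise disjoint. Their covariance is $\boldsymbol\Sigma=(c+1)\mathbf I+\mathbf J/\epsilon$. The mean of a candidate bin has covariance vector $\mathbf a+\mathbf 1/\epsilon$ with them, where $\mathbf a\ge\mathbf 0$ vanishes exactly when the bin is disjoint from all $j$ runs. Such a bin exists because $j<m$.

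All bins have the same prior variance, so the rule minimizes $(\mathbf a+\mathbf 1/\epsilon)^T\boldsymbol\Sigma^{-1}(\mathbf a+\mathbf 1/\epsilon)$. Since $\boldsymbol\Sigma^{-1}\mathbf 1$ is a positive multiple of $\mathbf 1$, the minimum is attained only at $\mathbf a=\mathbf 0$. By induction, the first $m$ runs are pairwise disjoint and cover every category.

A Steiner island of order at least two contains two categories of the first dimension. It would therefore contain two of these disjoint runs, which is impossible. So $N_{\rm out}=N$, and (6) with Proposition 1 gives the claim. □

Call a sequence of designs *locally tree-like* if, at every fixed radius, all but a vanishing fraction of categories have an acyclic neighborhood in the incidence graph of runs and categories. Assigning the categories of each dimension by an independent, uniformly random balanced partition gives such a sequence, in probability, as $m\to\infty$ with $D$ and $r$ fixed.

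**Proposition 9 (Strength borrowed from islands).** *Let $\gamma=\infty$, let $r=D-1$ be a prime power dividing $m$, and let $N=rm$. Write $\bar V$ for the average of $1/\alpha_k$ over the lattice. Every optimal design has $\bar V\le2$. Every locally tree-like sequence of balanced designs has $\liminf_{m\to\infty}\bar V\ge\sqrt{D-1}$.*

*Proof.* The lattice average of $\mathbf x_k\mathbf x_k^T$ is $\bar{\mathbf x}\bar{\mathbf x}^T+\boldsymbol\Pi/m$, where $\bar{\mathbf x}$ is the average encoding and $\boldsymbol\Pi$ projects onto the main-effect vectors that sum to zero in each dimension. For a balanced design $\bar{\mathbf x}=\mathbf X^T\mathbf 1/N$, so $\bar{\mathbf x}^T\mathbf A^{-1}\bar{\mathbf x}\le1/N$. Moreover, $\mathbf A$ preserves the range of $\boldsymbol\Pi$ and acts there as $\mathbf I+\mathbf Z^T\mathbf Z$. That range has codimension $D$ among the main effects, so

$$V_0-\frac Dm\le\bar V\le V_0+\frac1N,\qquad V_0=\frac1m\operatorname{tr}(\mathbf I+\mathbf Z^T\mathbf Z)^{-1}.$$

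By Theorem 3(ii), an optimal design consists of $m/r$ affine planes. On each, $\mathbf Z^T\mathbf Z$ has eigenvalues $Dr$, $r$ and $0$, with multiplicities $1$, $r^2-1$ and $r$. Hence

$$V_0=2-\frac1r+\frac1{r(1+Dr)},$$

and $N\ge r^2$ gives $\bar V\le2$.

For the second claim, a diagonal entry of $(\mathbf I+\mathbf Z^T\mathbf Z)^{-1}$ is the posterior variance of a main effect when the global mean is known. Revealing the effects on the boundary of a tree neighborhood can only reduce it. Eliminating variables from the boundary inward gives the recursion

$$x_0=0,\qquad x_{j+1}=\Big(1+\frac{r-1}{1+rx_j}\Big)^{-1}$$

for the variance of a category given its subtree. The root has variance $(1+r/(1+rx_j))^{-1}$. The sequence $x_j$ increases to the fixed point $r^{-1/2}$. Letting $m$ and then the radius tend to infinity,

$$\liminf\bar V\ge\frac{(r+1)(1+\sqrt r)}{1+\sqrt r+r}=\sqrt r+\frac1{1+\sqrt r+r}.\qquad\square$$
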